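# Cross-Correlation Peaks Are Optimal at Small Time-Bins for Inferring Delays from Repeated Trials of Large Random Kinetic Ising Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The delay of a synapse is commonly read from the peak of a cross-correlogram. This uses two spike trains and discards the rest, so a joint fit of the network might need much less data. Here we bound the possible saving in the Kinetic Ising Model with pair-dependent delays of Capone et al. The network is dense and recurrent, with equal firing rates and independent, bounded, symmetrically distributed couplings of any overall strength. It is observed in repeated trials of fixed length, each started from independent spikes. The number of neurons tends to infinity first, and then the number $L$ of possible delays.

We prove that the peak finds the delay of a synapse of strength $J$ at a sharp recording length of $2\ln L/(aJ)^2$ bins, where $a$ is the mean slope of the firing probability. When the firing probability per bin vanishes, as it does for small time-bins, no method is reliable below this length. At any firing probability, if the synapses have equal magnitudes, no method that finds almost all delays can save more than a factor $\pi\ln2\simeq2.18$. Examples with one-step trials show that this constant cannot be lowered, and that unequal magnitudes allow an unbounded saving.

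## Introduction

Kinetic Ising models are a standard tool for inferring connectivity from spike trains [1,2]. Capone et al. [3] showed that a model with a single time-step fails when the delays are heterogeneous, and gave each pair of neurons its own delay. Rather than maximize the likelihood over the delays, they set each one to the lag of the largest absolute cross-correlation, and then fitted the couplings. This leaves open how much is lost in the first step.

Existing results do not settle the question. Learning curves for dense networks without delays have been computed by the replica method [4]. Rigorous bounds for Glauber dynamics and Hawkes networks give the order of growth of the recording time [5,6], but comparing two methods requires its constant. Delays are identifiable in Hawkes models [7], and there are practical estimates of the time needed to detect a connection [8]. Sharp constants are available in related coding and regression problems [9–11], where the inputs are independent of the unknown parameters. In a recurrent network the inputs are generated by those parameters, and indirect paths create correlations of the same order as direct synapses.

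We consider large, dense random networks with equal firing rates, observed in repeated trials. We first derive the distribution of the correlogram, with a bound on the indirect paths. We then prove two lower bounds valid for every inference method. Finally we show that the gap between these bounds and the peak rule closes as the time-bin shrinks, uniformly in the coupling strength.

## Results

Time is counted in bins, and $S_i(t)\in\{0,1\}$ records whether neuron $i\le N$ fires. Given the past, the neurons fire independently, with

$$
P(S_i(t)=1\mid\text{past})=\frac1{1+e^{-H_i(t)}},\qquad H_i(t)=h+\sum_{j\ne i}J_{ij}\big(S_j(t-\delta_{ij})-m\big).
$$

This is the model of [3], with external fields that cancel the mean recurrent input. Here $0<m<1$, and we put $v=m(1-m)$.

The delays are uniform on $\{1,\dots,L\}$, with $L\ge2$. The couplings are $J_{ij}=g\,w_{ij}/\sqrt{Nv}$ with $g>0$, where the $w_{ij}$ are copies of a bounded symmetric variable $w$ with $\mathbb Ew^2=1$. All these variables are independent. The connection probability is $c=P(w\ne0)$.

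Let $G$ be standard Gaussian and $p(z)=1/(1+e^{-h-gz})$. We choose $h$ so that $\mathbb Ep(G)=m$, which makes $m$ the limiting firing probability per bin. Writing $\eta$ for the binary entropy in nats, set

$$
a=\mathbb E\big[p(G)(1-p(G))\big],\qquad \rho=\frac{ga}{\sqrt v},\qquad \mathcal I=\eta(m)-\mathbb E\,\eta(p(G)),\qquad \kappa=\frac{2\mathcal I}{\rho^2}.
$$

The data are $n$ independent trials on the same network. Each trial starts from observed, independent Bernoulli$(m)$ spikes at times $1-L,\dots,0$, and runs for $W$ steps. The length $W$ is arbitrary and may be much larger than $L$. The recording length is $T=nW$. We let $N\to\infty$ at fixed $m,g,L,W$, with

$$
\frac TN\to\frac{2\alpha\ln L}{\rho^2},\qquad\alpha>0 .
$$

For a Borel set $A\subset[0,\infty)$ of magnitudes, the score of an estimator $\hat\delta$ is

$$
s_N(A)=\frac1{N(N-1)}\sum_{i\ne j}P\big(\hat\delta_{ij}=\delta_{ij},\ |w_{ij}|\in A\big).
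$$

An estimator finds *almost all* delays in $A$ if $s_N(A)\to P(|w|\in A)$ as $N\to\infty$ and then $L\to\infty$. When no set is named, $A=(0,\infty)$.

### Recording length needed by the cross-correlation peak

Let $D_{ij}(\tau)$ be the empirical covariance of $S_i(t)$ and $S_j(t-\tau)$ over the $T$ steps. The peak rule chooses the lag $\tau\in\{1,\dots,L\}$ that maximizes $|D_{ij}(\tau)|$. For independent standard Gaussians $G_1,\dots,G_L$, define

$$
F_L(\mu)=P\Big(|\mu+G_1|>\max_{2\le\tau\le L}|G_\tau|\Big).
$$

**Theorem 1.** *In the model above, for $i\neq j$,*

$$
\frac{\sqrt T}{v}D_{ij}(\tau)=aJ_{ij}\sqrt T\;\mathbf 1\{\tau=\delta_{ij}\}+\xi_\tau+r_\tau. \tag{1}
$$

*Given the network, the law of $(\xi_\tau)_{\tau\le L}$ converges in probability to the standard Gaussian law. With $e_L=\alpha^2\rho^4(\ln L)^2/L$ and a universal constant $K$, every $\varepsilon>0$ satisfies*

$$
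\limsup_N P\big(\max_\tau|r_\tau|>\varepsilon\big)\le Ke_L/\varepsilon^4 .
$$

*The score of the peak rule satisfies*

$$
\limsup_N\Big|s_N(A)-\mathbb E\big[F_L\big(|w|\sqrt{2\alpha\ln L}\big);\,|w|\in A\big]\Big|\le K e_L^{1/5}. \tag{2}
$$

As $L\to\infty$, $F_L(x\sqrt{2\ln L})$ tends to $1$ for $x>1$ and to $0$ for $0\le x<1$. The peak therefore succeeds when $\alpha w^2>1$ and fails when $\alpha w^2<1$. Equivalently, its threshold is

$$
T_{\rm peak}(J)=\frac{2\ln L}{(aJ)^2}.
$$

Eq. (1) also describes the approximate coupling estimate $J_{Inf}=D_{ij}(\hat\delta_{ij})/v^2$ of [3]. To leading order it equals $(a/v)J_{ij}$ above the threshold, and $\pm v^{-1}\sqrt{2\ln L/T}$ for unconnected pairs. The latter is the extreme-value scaling anticipated in [3].

### Lower bounds for every inference method

**Theorem 2.** *In the same model, every estimator satisfies both*

$$
\limsup_N s_N(A)\le\mathbb E\Big[F_L\Big(|w|\sqrt{2\alpha(v/a)\ln L}\Big);\,|w|\in A\Big] \tag{3}
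$$

*and*

$$
\limsup_N s_N(A)\le\alpha\Big(\mathbb E\big[w^2;\,|w|\in A\big]+\kappa-1\Big)+\frac{\ln2}{\ln L}. \tag{4}
$$

The estimator may use all the spike trains, the parameters of the ensemble and unlimited computation. Bound (3) limits its advantage to a factor $v/a$ in recording length. That factor diverges at strong coupling, where the information bound (4) takes over.

### Role of the time-bin in the possible saving

Let $\varphi$ be the standard Gaussian density, and define $z$ by $P(G>z)=m$.

**Theorem 3.** *For all $m$ and $g$, we have $\rho^2\le2/\pi$ and*

$$
\frac{1-me^{g^2}}{1-m}\le\frac av\le1,\qquad 1\le\kappa\le\kappa_*(m):=\frac{2v\,\eta(m)}{\varphi(z)^2}\le\pi\ln2 .
$$

*Moreover $\kappa_*(1/2)=\pi\ln2$, and $\kappa_*(m)\to1$ as $m\to0$. As $g\to\infty$ at fixed $m$, $\kappa\to\kappa_*(m)$ and $v/a\to\infty$.*

With time-bin $dt$, firing rate $\nu$ and maximal delay $\delta_{\max}$, one has $m=\nu\,dt$ and $L=\delta_{\max}/dt$. Shrinking the bin thus sends $m\to0$ and $L\to\infty$ together.

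**Corollary.** *Fix $\alpha$ and the law of $w$. Let $N\to\infty$ and then $L\to\infty$, allowing $m$, $g$ and $W$ to depend on $L$ in any way. The peak rule finds almost all delays with $\alpha w^2>1$. Furthermore:*

1. *Suppose $m\to0$. If $P(|w|\in A)>0$, no estimator finds a limiting fraction greater than $\mathbb E[\alpha w^2\mid |w|\in A]$ of the delays in $A$. In particular, none finds almost all delays in such a class if $\alpha w^2<1$ on it.*
2. *Suppose $me^{g^2}\sqrt{\ln L}\to0$. Then no estimator exceeds the score of the peak rule by more than $o(1)$.*
3. *Suppose all existing synapses have the same magnitude. Then, for any $m$, no estimator finds more than a fraction $\kappa\,T/T_{\rm peak}+o(1)$ of their delays, and $\kappa\le\pi\ln2$.*

The opening statement follows from (2), since $e_L\to0$ uniformly. Part 1 is (4) with $\kappa\to1$. Part 2 follows from (2), (3) and the bound on $a/v$, because $F_L$ is 1-Lipschitz. Part 3 is (4) with $A=(0,\infty)$, since then $T/T_{\rm peak}\to\alpha/c$.

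The convergence of $\kappa_*$ is slow. At 50 Hz and $dt=1$ ms, as in [3], $\kappa_*\simeq1.77$. If also $g\le1$, the factor $v/a$ in (3) is at most $1.10$.

### Examples in which the peak is beaten

At fixed $m$ a saving is possible.

**Theorem 4.** *Let $W=1$. Fix $m$, $g$ and a law of $w$ with finitely many values. Let $w_0$ be its smallest non-zero magnitude and $T_0$ the corresponding $T_{\rm peak}$. There is $\gamma\ge\kappa$ such that, for every $\varepsilon>0$, some estimator finds almost all delays with $T\sim(1+\varepsilon)T_0/\gamma$. Moreover $\liminf\gamma\ge v/a$ as $w_0\to0$.*

Taking equal magnitudes, $m=1/2$ and $g$ large shows that $\pi\ln2$ cannot be lowered in part 3 of the Corollary. Taking $g$ large and then $w_0$ small shows that the saving is unbounded when the magnitudes may differ.

## Discussion

For the networks considered, the first step of [3] has the optimal threshold at small time-bins. Maximizing the likelihood over all delays cannot lower it, whatever the coupling strength.

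The closest earlier work concerns sparse superposition codes [9], in which a message selects one of $L$ columns in each section of a random matrix. A presynaptic neuron plays the role of a section, and its delay selects the column. For independent Gaussian matrices, Barbier, Dia and Macris [10] found that the large-$L$ thresholds of message passing and of their potential function are given by a Fisher information and a mutual information. These correspond to our $\rho^2/2$ and $\mathcal I$, and the constant $\pi\ln2$ already appears in their binary examples. Theorem 4, whose inputs are independent, uses a standard decoder of the type in [11].

The new contributions are Theorems 1 and 2 for inputs generated by the recurrent network, and the comparison of Theorem 3, which is uniform in $g$. Averaging the couplings row by row is familiar from dynamical mean-field theory [12]. Eq. (11) below is a delayed version of the relation of Mézard and Sakellariou [2], with an error estimate fine enough to resolve single synapses. Path expansions of correlations are also well known [13].

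Our results have several limits. The data come from the Ising model itself, whereas [3] applies it to integrate-and-fire neurons. Signs are drawn independently for each synapse, and $N$ grows before the bin shrinks. The trial length is fixed as $N$ grows, so a single continuous recording of length proportional to $N$ is not covered. Finally, at fixed $m$ and $W>1$ we do not show that the lower bounds are attained.

## Materials and Methods

### Gaussian inequalities and proof of Theorem 3

Let $S$ be a binary variable of mean $m$, jointly distributed with $G$. Put $G^{(r)}=rG+\sqrt{1-r^2}\,G'$, where $G'$ is an independent standard Gaussian. The mutual information $I$ satisfies

$$
I(S;G)\ge\frac{(\mathbb E[SG])^2}{2v},\qquad I(S;G^{(r)})\le r^2I(S;G). \tag{5}
$$

The first inequality holds because a law of mean $x$ has relative entropy at least $x^2/2$ from the standard Gaussian. The second holds because the Ornstein–Uhlenbeck channel contracts this relative entropy by $r^2$ [14].

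Now take $P(S=1\mid G)=p(G)$. Then $I(S;G)=\mathcal I$, and integration by parts gives $\mathbb E[SG]=ga=\rho\sqrt v$. Hence $\kappa\ge1$. For later use, define the continuous non-decreasing function $\Psi(b)=\mathcal I-I(S;G^{(\sqrt{1-b})})$ on $[0,1]$. By (5),

$$
b\,\mathcal I\le\Psi(b)\le\tfrac12\rho^2(\kappa-1+b). \tag{6}
$$

*The bound $\kappa\le\kappa_*$.* Among binary variables of mean $m$, $\mathbf 1\{G>z\}$ maximizes the correlation with $G$. Thus $r=\rho\sqrt v/\varphi(z)\le1$. The variable $S'=\mathbf 1\{G^{(r)}>z\}$ has $\mathbb ES'=m$ and $\mathbb E[S'G]=\mathbb E[SG]$. Bounding its conditional entropy by the cross-entropy with the logistic law gives

$$
H(S'\mid G)\le\mathbb E\big[\ln(1+e^{h+gG})-S'(h+gG)\big]=H(S\mid G).
$$

Therefore $\mathcal I\le I(S';G)\le r^2\eta(m)$, where the last step is (5) with $G$ and $G^{(r)}$ exchanged. This is the claimed bound.

*The constants.* By symmetry assume $z\ge0$. The number $u=4v$ is the probability that a planar standard Gaussian lies outside $[-z,z]^2$, so

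$$
u=\frac4\pi\int_0^{\pi/4}e^{-z^2/(2\cos^2x)}\,dx\ge e^{-z^2}.
$$

It follows that $\rho^2\le\varphi(z)^2/v\le2/\pi$. Also $\kappa_*=\pi\eta(m)\,u\,e^{z^2}$, which equals $\pi\ln2$ at $z=0$.

The integral shows that $\ln u$ is convex in $z^2$. It vanishes at $z=0$. At $z^2=5$ we have $m<0.0127$, so $\ln u<-2.95$. Hence $u\le e^{-0.59z^2}$ for $z^2\le5$. Topsøe's inequality [15] states that $\eta(m)\le(\ln2)\,u^{1/\ln4}$. Since $0.59\,(1+1/\ln4)>1$, we obtain $\kappa_*\le\pi\ln2$ in this range.

For $z^2\ge5$, use $v\,\eta(m)\le m^2(1-\ln m)$. The right side increases with $m$, and $m\le\varphi(z)/z$, so

$$
\kappa_*\le1+\frac{2+\ln(2\pi z^2)}{z^2}.
$$

This is below $2.1$ for $z^2\ge5$, and tends to $1$ as $z\to\infty$.

*The remaining claims.* We have $a=m-\mathbb Ep(G)^2\le v$. For a $g$-Lipschitz function $\Phi$, Herbst's argument [14] shows that $\lambda^{-1}\ln\mathbb Ee^{\lambda\Phi(G)}$ has derivative at most $g^2/2$. Taking $\Phi=\ln p$ and integrating over $1\le\lambda\le2$ gives $\mathbb Ep(G)^2\le m^2e^{g^2}$, which is the lower bound on $a/v$. Finally, as $g\to\infty$, $p(G)\to\mathbf 1\{G>z\}$ almost surely. Hence $\mathcal I\to\eta(m)$ and $ga\to\varphi(z)$. ∎

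### Fields in the recurrent network

From here on, $\langle\cdot\rangle$ averages over one trial at fixed network, while $\mathbb E$ also averages over the network. Constants in $O(\cdot)$ may depend on all parameters except $N$. Define

$$
X_i=\frac{S_i-m}{\sqrt v},\qquad Z_i(t)=\frac1{\sqrt N}\sum_{j\ne i}w_{ij}X_j(t-\delta_{ij}),\qquad \zeta(x)=\frac{p(x)-m}{\sqrt v}-\rho x .
$$

Given the network and the past, $X_i(t)$ has mean $\rho Z_i(t)+\zeta(Z_i(t))$. The choices of $h$ and $\rho$ give $\mathbb E\zeta(G)=\mathbb E\zeta'(G)=0$.

Run two trials on the same network, marked by superscripts $1$ and $2$. The history of one neuron in both trials, up to time $t$, takes finitely many values. Let $P_0$ be the law of independent Bernoulli$(m)$ spikes. Let $\Delta_t$ be $1/N$ plus the largest absolute difference between the empirical frequency of a history and its probability under $P_0$.

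Let $\mathcal F_{i,t}$ be generated by all spikes of both trials before time $t$, together with those at time $t$ of the neurons other than $i$. Call a function *regular* if it is smooth and all its derivatives grow at most polynomially.

**Lemma 1.** *For $1\le t\le W$ we have $\mathbb E\Delta_t^4=O(N^{-2})$. For regular $\phi$,*

$$
\mathbb E\big[\phi(Z_i^1(t),Z_i^2(t))\mid\mathcal F_{i,t}\big]=\mathbb E\phi(G,G')+O(\Delta_{t-1}), \tag{7}
$$

$$
\mathbb E\big[\zeta(Z_i^1(t))\,\zeta(Z_i^2(t))\mid\mathcal F_{i,t}\big]=O(\Delta_{t-1}^2+1/N). \tag{8}
$$

*Proof.* The likelihood is a product over the rows $(w_{ij},\delta_{ij})_j$, so the rows remain independent given the spikes. Given $\mathcal F_{i,t}$, row $i$ has its prior law reweighted by

$$
\Pi=\prod_{r=1,2}\ \prod_{1\le s<t}p(Z_i^r(s))^{S_i^r(s)}\big(1-p(Z_i^r(s))\big)^{1-S_i^r(s)} .
$$

Fix the spikes, and let $\mathbb E_{\rm row}$ average row $i$ under its prior. The vector $\mathbf Z=(Z_i^r(s))_{r\le2,\,1\le s\le t}$ is then a sum of $N-1$ independent symmetric vectors of size $O(N^{-1/2})$. Its covariance is

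$$
Q_{(r,s),(r',s')}=\frac1{NL}\sum_{j\ne i}\sum_{\ell=1}^LX_j^r(s-\ell)X_j^{r'}(s'-\ell),
$$

so $Q=\mathrm{Id}+O(\Delta_{t-1})$.

Let $\Theta$ be regular. Replace the summands one at a time by Gaussian vectors with the same covariance. The first three moments agree, so each replacement changes the mean of $\Theta$ by $O(N^{-2})$. Then expand the Gaussian mean to first order along the covariances $\mathrm{Id}+x(Q-\mathrm{Id})$, $0\le x\le1$. With $\mathbf G$ a standard Gaussian vector, this gives

$$
\mathbb E_{\rm row}\Theta(\mathbf Z)=\mathbb E\Theta(\mathbf G)+\frac12\sum_{k,l}(Q-\mathrm{Id})_{kl}\,\mathbb E\,\partial_k\partial_l\Theta(\mathbf G)+O(\Delta_{t-1}^2+1/N). \tag{9}
$$

There are finitely many possible functions $\Pi$, all regular and positive. Since $\mathbb E_{\rm row}|\mathbf Z|^2$ is bounded, $\mathbb E_{\rm row}\Pi$ is bounded away from zero. Note that $\Pi$ does not involve the two coordinates at time $t$.

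Taking $\Theta=\Pi\cdot(\phi-\mathbb E\phi(G,G'))$ in (9) proves (7). For (8), take $\Theta=\Pi\,\zeta(Z_i^1(t))\,\zeta(Z_i^2(t))$. In every derivative of order at most two, one of the factors $\zeta$ is differentiated at most once. Under $\mathbf G$ this factor is independent of the others and has mean zero. Both explicit terms of (9) therefore vanish.

The moment bound holds at $t=0$, and we proceed by induction. Given all spikes before $t$, the pairs $(S_i^1(t),S_i^2(t))$ are independent over $i$. By (7), their laws are within $O(\Delta_{t-1})$ of $P_0$. Each empirical frequency at time $t$ thus has conditional mean within $O(\Delta_{t-1})$ of its target, and conditional fourth central moment $O(N^{-2})$. ∎

By exchangeability, the two-trial histories of neurons 1 and 2 converge in law to independent samples from $P_0$. The square of a one-trial average is a two-trial average. Computing first and second moments therefore gives, for every function $Y$ of the spikes of these two neurons in one trial,

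$$
\langle Y\rangle\to\mathbb E_0Y,\qquad \big\langle\phi(Z_1(t))\,Y\big\rangle\to\mathbb E\phi(G)\;\mathbb E_0Y\qquad\text{in }L^2. \tag{10}
$$

The second limit uses (7). It requires that $\phi$ be regular and that $Y$ involve only times before $t$.

### Direct and indirect correlations

Let $C_{ij}(t,s)=\langle X_i(t)X_j(s)\rangle$. For $t\ge1$ and $k\ne i$, draw an arrow from $(k,t-\delta_{ik})$ to $(i,t)$, with weight $\rho w_{ik}/\sqrt N$.

A *trek* between two points is a pair of directed paths, possibly of length zero, leading to them from a common apex. No neuron may occur twice in a trek, the apex being counted once. The weight of a trek is the product of the weights of its arrows. Let $\Gamma_{ij}(t,s)$ be the total weight of the treks between $(i,t)$ and $(j,s)$. In particular $\Gamma_{ii}(t,s)=\mathbf 1\{t=s\}$.

**Lemma 2.** *For all $t,s$, $\sqrt N\,\big(C_{12}(t,s)-\Gamma_{12}(t,s)\big)\to0$ in probability.*

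*Proof.* Let $B_\ell$ be the matrix with entries $w_{ik}\mathbf 1\{\delta_{ik}=\ell\}/\sqrt N$ and zero diagonal. An $N\times N$ matrix with independent, centered, bounded entries has operator norm $O_P(\sqrt N)$ [16]. Hence $\|B_\ell\|=O_P(1)$.

For $i\ne j$ and $t\ge\max(s,1)$, averaging over $X_i(t)$ gives

$$
C_{ij}(t,s)=\rho\sum_\ell\big(B_\ell\,C(t-\ell,s)\big)_{ij}+e_{ij},\qquad e_{ij}=\big\langle\zeta(Z_i(t))X_j(s)\big\rangle. \tag{11}
$$

The overlap $R=N^{-1}\sum_{j\ne i}X_j^1(s)X_j^2(s)$ is $\mathcal F_{i,t}$-measurable and is $O(\Delta_t)$. By (8) and the moment bound of Lemma 1,

$$
\mathbb E\sum_{j\ne i}e_{ij}^2=N\,\mathbb E\big[\zeta(Z_i^1(t))\,\zeta(Z_i^2(t))\,R\big]=O(N^{-1/2}).
$$

We next show that $\Gamma$ obeys the same recursion with a small error. Since $t\ge s$, every trek between $(i,t)$ and $(j,s)$ has an arrow into $(i,t)$. Removing it leaves a trek between some $(k,t-\delta_{ik})$ and $(j,s)$ that avoids neuron $i$. Thus $\Gamma$ satisfies (11) with an error $e'_{ij}$, formed from the treks between these last two points that do visit neuron $i$.

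Such a trek cannot use the synapse $k\to i$. If it did, it would pass through $(i,t)$ and reach neuron $j$ after time $t\ge s$. Each term of $e'_{ij}$ is therefore $N^{-d/2}$ times a product of $d$ distinct $w$'s and a bounded function of the delays, with $d$ bounded. There are $O(N^{d-2})$ such terms, and each set of synapses occurs in $O(1)$ of them. Terms with different sets are orthogonal, so $\mathbb E(e'_{ij})^2=O(N^{-2})$.

Put $\mathcal E=C-\Gamma$. By (10), the diagonal of $\mathcal E(t,s)$ has squared norm $o_P(N)$. In the Frobenius norm we obtain

$$
\|\mathcal E(t,s)\|_F\le\rho\sum_\ell\|B_\ell\|\,\|\mathcal E(t-\ell,s)\|_F+o_P(\sqrt N).
$$

Also $\mathcal E(t,s)=0$ for $t,s\le0$, and $\mathcal E(s,t)=\mathcal E(t,s)^{\mathsf T}$. Induction on $t+s$ gives $\|\mathcal E(t,s)\|_F^2=o_P(N)$. For each $\varepsilon>0$, the fraction of entries larger in magnitude than $\varepsilon/\sqrt N$ therefore vanishes in probability. Exchangeability completes the proof. ∎

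### Distribution of the correlogram: proof of Theorem 1

*Empirical means.* The vector $M(t)=\langle X(t)\rangle$ vanishes for $t\le0$. For $t\ge1$ it satisfies

$$
M(t)=\rho\sum_\ell B_\ell M(t-\ell)+\langle\zeta(Z(t))\rangle .
$$

By (8), the last vector has mean squared norm $O(1)$. Hence $|M(t)|=O_P(1)$, and $M_i(t)=O_P(N^{-1/2})$ by exchangeability. Sampling errors have the same order. Subtracting the empirical means thus changes $D_{ij}$ by only $O_P(1/N)$.

*Sampling noise.* Given the network, the vectors $\big(\sum_{t=1}^WX_i(t)X_j(t-\tau)\big)_{\tau\le L}$ are bounded, independent and identically distributed across trials. By (10), their covariance tends to $W\,\mathrm{Id}$. Let $\xi$ be their centered sum divided by $\sqrt T$. The central limit theorem gives its stated law.

*Bias.* By Lemma 2, the rest of the left side of (1) is

$$
\frac{\sqrt T}{W}\sum_{t=1}^W\Gamma_{ij}(t,t-\tau)+o_P(1).
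$$

The trek with one arrow gives the first term of (1), because $\rho w_{ij}/\sqrt N=aJ_{ij}$. Group the other treks by their number $d\ge2$ of arrows, and by the number $k\ge1$ of arrows on the path to $i$. Then

$$
r_\tau=\sqrt{T/N}\sum_{d=2}^{2W}\rho^d\sum_{k=1}^dY_{d,k}+o_P(1),\qquad Y_{d,k}=N^{-(d-1)/2}\sum w_{f_1}\cdots w_{f_d}\,\chi(\delta_{f_1},\dots,\delta_{f_d}).
$$

The last sum runs over the sequences of $d-1$ distinct interior neurons, and $f_1,\dots,f_d$ are the corresponding synapses. The factor $\chi\in[0,1]$ is the fraction of times $t$ at which the trek exists. It vanishes unless a signed sum of the delays equals $\tau$, so $\mathbb E\chi^2\le1/L$.

Expand $\mathbb EY_{d,k}^4$ over quadruples of sequences. A non-zero term uses every synapse an even number of times, so each of its interior neurons lies on at least two sequences. Only the terms with $2(d-1)$ distinct interior neurons survive as $N\to\infty$.

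In these terms each interior neuron lies on exactly two sequences, which must share both synapses at that neuron. Repeating the argument at the neighbouring neurons shows that the two sequences coincide. The quadruple therefore consists of two pairs with disjoint synapses, and

$$
\lim_N\mathbb EY_{d,k}^4=3(\mathbb E\chi^2)^2\le3/L^2 .
$$

Since $\rho<0.8$, we have $\sum_{d\ge2}d\rho^d\le30\rho^2$. Apart from its $o_P(1)$ term, $r_\tau$ thus has limiting $L^4$ norm at most $30\cdot3^{1/4}\rho\sqrt{2\alpha\ln L/L}$, whatever $W$ is. Markov's inequality and a union bound over $\tau$ give the stated estimate.

*Score.* Suppose $\max_\tau|r_\tau|\le\varepsilon$. Deleting $r$ from (1) can change the success of the peak rule only if, after the deletion, the absolute value at the true lag is within $2\varepsilon$ of the largest other one. This has limiting probability at most $4\varepsilon$. Choosing $\varepsilon=e_L^{1/5}$ proves (2). ∎

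### Information in the recording: proof of Theorem 2

*Proof of (3).* By exchangeability it suffices to bound the best success probability for the pair $(1,2)$. Reveal the whole network except $\delta_{12}$ and the sign of $w_{12}$.

Let $P^*$ be the law of the data when $w_{12}$ is set to zero. Let $\Lambda_{\pm,\tau}$ be the likelihood ratios of the $2L$ alternatives with respect to $P^*$. The best conditional success probability is

$$
\frac1L\,\mathbb E^*\max_\tau\frac{\Lambda_{+,\tau}+\Lambda_{-,\tau}}2. \tag{12}
$$

Only the transitions of neuron 1 differ between these laws. Write $p^*$ for its firing probability under $P^*$, and put $y=|J_{12}|\sqrt v\,X_2(t-\tau)$. Summing over all $T$ steps,

$$
\ln\Lambda_{\pm,\tau}=\pm\sum y\,\big(S_1(t)-p^*\big)-\frac12\sum y^2p^*(1-p^*)+O(TN^{-3/2}).
$$

Deleting one synapse changes the fields by $O(N^{-1/2})$, and the law of one trial by $O(N^{-1/2})$ in total variation. So (10) also holds under $P^*$. It shows that $p^*(1-p^*)X_2(t-\tau)X_2(t-\tau')$ has limiting mean $a\,\mathbf 1\{\tau=\tau'\}$.

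The terms of the first sum are martingale differences, and the trials are independent. The central limit theorem and the law of large numbers give the joint convergence in law

$$
\Lambda_{\pm,\tau}\Rightarrow e^{\pm\mu G_\tau-\mu^2/2},\qquad \mu^2=\lim avJ_{12}^2T=2\alpha\frac va\,w_{12}^2\ln L .
$$

The ratios and their limits are non-negative with mean one, so the ratios are uniformly integrable. Hence (12) converges, in probability over the revealed network, to

$$
\mathbb E\Big[e^{-\mu^2/2}\cosh(\mu G_1);\ |G_1|>\max_{\tau\ge2}|G_\tau|\Big]=F_L(\mu).
$$

Averaging over $|w_{12}|\in A$ proves (3).

*Proof of (4).* Reveal all the $w_{ij}$, the delays of the pairs with $|w_{ij}|\notin A$, and the initial histories. Put $b=\mathbb E[w^2;|w|\in A]$. Split $Z_i=Z_i^{\rm known}+Z_i^{\rm hidden}$ according to whether a delay is revealed.

Under $\mathbb E_{\rm row}$, the two parts are uncorrelated, with covariances $(1-b)Q$ and $bQ$. The proof of (7) applies to this pair without change. In expectations of regular functions we may therefore replace the pair at time $t$ by $(\sqrt{1-b}\,G,\sqrt b\,G')$, with error $o(1)$.

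Bound the entropy of the spikes, given what is revealed, by the cross-entropy of the sequential predictor $\tilde p(Z_i^{\rm known}(t))$, where $\tilde p(x)=\mathbb Ep(x+\sqrt b\,G')$. Given the whole network and the initial histories, their entropy is $\sum\mathbb E\,\eta(p(Z_i(t)))$. The functions involved are regular, since every derivative of $p$ is $O(p(1-p))$. Subtracting and using (6), the information about the hidden delays is at most

$$
NT\big(\Psi(b)+o(1)\big)\le N^2\alpha\big(\kappa-1+b+o(1)\big)\ln L .
$$

Given what is revealed, the hidden delays are independent and uniform. The total information is therefore at least the sum of the informations about each of them. By Fano's inequality this sum is at least $N(N-1)\big(s_N(A)\ln L-\ln2\big)$, which proves (4). ∎

### Joint decoding for one-step trials: proof of Theorem 4

Define

$$
\gamma=\frac2{\rho^2}\ \inf_{0<b\le cw_0^2}\frac{\Psi(b)}b .
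$$

By (6), $\gamma\ge\kappa$. The quantity $\Psi(b)$ is the mean relative entropy between the Bernoulli laws with parameters $p(\sqrt{1-b}\,G+\sqrt b\,G')$ and $\tilde p(\sqrt{1-b}\,G)$. A second-order expansion and Fatou's lemma give $\liminf_{b\to0}\Psi(b)/b\ge g^2a/2$. Hence $\liminf_{w_0\to0}\gamma\ge g^2a/\rho^2=v/a$.

We decode each row separately. Since $W=1$, all its possible inputs $X_j(1-\tau)$ are independent. A *candidate* is a possible row with at least $cN-N^{2/3}$ synapses. Let $q$ be the likelihood it assigns to the output in one trial. For a set $U$ of its synapses, let $q_U$ be $q$ averaged over the inputs read by $U$. Fix $\beta>0$, and accept the candidate if

$$
\sum_{\rm trials}\ln\frac q{q_U}\ge\Big(1+\frac\varepsilon2\Big)|U|\ln L\qquad\text{whenever }|U|\ge\beta N .
$$

With probability tending to one, the true row is a candidate, has $(c+o(1))N$ synapses, and satisfies $N^{-1}\sum_jw_{ij}^2=1+o(1)$. The central limit theorem then shows that each summand has mean $\Psi(b_U)+o(1)$, uniformly in $U$. Here $b_U\ge w_0^2|U|/N-o(1)$ is the share of $\sum_jw_{ij}^2$ carried by $U$. By the definition of $\gamma$, the sum has mean at least $(1+\varepsilon-o(1))|U|\ln L$.

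The summands have exponential moments bounded uniformly in $N$, $L$ and $U$. Indeed $|\ln q|\le|H_i|+\ln2$, the field $H_i$ is sub-Gaussian, and Jensen's inequality controls $|\ln q_U|$. By Bernstein's inequality, the true row is rejected with probability at most $2^Ne^{-c'T}+o(1)$, with $c'>0$ independent of $L$. For large $L$ this vanishes as $N\to\infty$.

For any candidate, let $U$ consist of its synapses whose source and delay are not those of a true synapse. The inputs read by $U$ are independent of the output and of the candidate's other inputs, so $\mathbb E[q/q_U]=1$. If $|U|\ge\beta N$, Markov's inequality bounds the acceptance probability by $L^{-(1+\varepsilon/2)|U|}$.

If $w$ takes $k$ values, there are at most $(2k)^NL^{|U|}$ candidates with a given $|U|$. For large $L$, with probability tending to one, every accepted candidate therefore has fewer than $\beta N$ wrong synapses. Returning any accepted candidate, and letting $\beta\to0$ slowly with $L$, finds almost all delays. ∎

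## References

1. Roudi Y, Hertz J (2011) Mean field theory for nonequilibrium network reconstruction. Physical Review Letters 106: 048702.
2. Mézard M, Sakellariou J (2011) Exact mean-field inference in asymmetric kinetic Ising systems. Journal of Statistical Mechanics 2011: L07001.
3. Capone C, Filosa C, Gigante G, Ricci-Tersenghi F, Del Giudice P (2014) Inferring synaptic structure in presence of neural interaction time scales. arXiv:1408.1015.
4. Bachschmid-Romano L, Opper M (2015) Learning of couplings for random asymmetric kinetic Ising models revisited: random correlation matrices and learning curves. Journal of Statistical Mechanics 2015: P09016.
5. Bresler G, Gamarnik D, Shah D (2018) Learning graphical models from the Glauber dynamics. IEEE Transactions on Information Theory 64: 4072–4080.
6. Linkerhägner J, Bortolasi M, Baldassari L, de Hoop MV, Dokmanić I (2026) On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.
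7. Yang C, Miao H, Li S (2023) Hawkes processes with delayed Granger causality. arXiv:2308.06106.
8. Kobayashi R, Kurita S, Kurth A, Kitano K, Mizuseki K, et al. (2019) Reconstructing neuronal circuitry from parallel spike trains. Nature Communications 10: 4468.
9. Joseph A, Barron AR (2012) Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Transactions on Information Theory 58: 2541–2557.
10. Barbier J, Dia M, Macris N (2019) Universal sparse superposition codes with spatial coupling and GAMP decoding. IEEE Transactions on Information Theory 65: 5618–5642.
11. Scarlett J, Cevher V (2017) Limits on support recovery with probabilistic models: an information-theoretic framework. IEEE Transactions on Information Theory 63: 593–620.
12. Ben Arous G, Guionnet A (1995) Large deviations for Langevin spin glass dynamics. Probability Theory and Related Fields 102: 455–509.
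13. Pernice V, Staude B, Cardanobile S, Rotter S (2011) How structure determines correlations in neuronal networks. PLoS Computational Biology 7: e1002059.
14. Bakry D, Gentil I, Ledoux M (2014) Analysis and geometry of Markov diffusion operators. Springer. Chapter 5.
15. Topsøe F (2001) Bounds for entropy and divergence for distributions over a two-element set. Journal of Inequalities in Pure and Applied Mathematics 2: article 25.
16. Vershynin R (2018) High-dimensional probability. Cambridge University Press. Theorem 4.4.5.
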